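\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathbf B}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Drift estimation from arbitrarily correlated copies]{On Computable Estimators of the Drift Parameter in Fractional SDE from Arbitrarily Correlated Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion; Correlated copies; Skorokhod integral; Small ball probabilities; Minimax risk}

\begin{abstract}
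We estimate $\theta_0$ from $N$ copies of the solution of $dX_t=\theta_0b(X_t)dt+\sigma dB_t$, $X_0=x_0$, observed on $[0,T]$ and driven by fractional Brownian motions with Hurst index $H$ and correlation matrix $R$. The known risk bound for the computable Skorokhod integral based estimator needs a short horizon and deteriorates with the number of correlated pairs. We remove both restrictions. If $b'(x_0)\neq0$, or if $b'$ vanishes to finite order at $x_0$, then the quadratic risk is at most $\fc/N$, with the same constant for all $N$ and all invertible $R$. This is proved for a weighted version of Marie's fixed point estimator when $H>1/2$ and $b$ is monotone, and for the maximum likelihood estimator for every $H\in(0,1)$ without monotonicity. In probability, the rate $N^{-1/2}$ can be reached uniformly in $R$ if and only if $b$ is not constant near $x_0$. We also give confidence intervals and lower bounds.
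\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $X^1,\dots,X^N$ be the pathwise solutions of
\begin{equation}\label{sde}
X_t^i=x_0+\theta_0\int_0^tb(X_s^i)ds+\sigma B_t^i\ ;\quad t\in[0,T].
\end{equation}
Here $T>0$, $x_0\in\RR$, $\sigma>0$, $b\in C^1(\RR)$ has a bounded derivative, and $\B=(B^1,\dots,B^N)$ is a continuous centered Gaussian process such that
\begin{equation}\label{cov}
\E(B_s^iB_t^k)=R_{i,k}C_H(s,t),\qquad C_H(s,t):=\tfrac12(s^{2H}+t^{2H}-|t-s|^{2H}),
\end{equation}
with $H\in(0,1)$ and $R$ a correlation matrix. We want to estimate $\theta_0\in\RR$ from the continuous observation of $\X=(X^1,\dots,X^N)$, knowing $b$, $\sigma$ and $H$. We take $R$ to be known and invertible. Remark \ref{rem_R} explains that $R$ can be read from the data, and treats singular matrices.

\medskip
Drift estimation under fractional noise was first studied from one path observed over a long time. Likelihood methods are developed in Kleptsyna \& Le Breton \cite{KL} and Tudor \& Viens \cite{TV}, and least squares methods in Hu \& Nualart \cite{HN} and Hu et al. \cite{HNZ}. The latter involve a Skorokhod integral, which cannot be evaluated without knowing $\theta_0$. The scheme with $T$ fixed and $N$ large is more recent; see Comte \& Genon-Catalot \cite{CGC} for $H=1/2$ and Comte \& Marie \cite{CM21} for $H>1/2$.

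\medskip
Our starting point is Marie \cite{M}, where the Skorokhod least squares estimator is replaced by the solution of a fixed point equation. Suppose that $H>1/2$, $b'\leqslant0$, $\theta_0>0$, and that $T$ satisfies a smallness condition. By \cite[Proposition 3.9]{M}, a truncation of this solution has a quadratic risk of order at most
\begin{equation}\label{old}
\varrho_N:=\frac1N\left(1+\frac{|\mathcal R_N|}{N}\right),\qquad\mathcal R_N:=\{(i,k):i\neq k,\ R_{i,k}\neq0\}.
\end{equation}
For independent copies, \cite[Proposition 3.8]{M} adds a conservative asymptotic confidence interval. The related literature goes in two directions.
\begin{itemize}
\item \emph{Independent noises.} Amorino, Coutin \& Marie \cite{ACM} extend the fixed point method to multiplicative noise and $H>1/3$, still under sign conditions and for a short horizon. Amorino, Nourdin \& Shevchenko \cite{ANS} adapt it to interacting particle systems. For discretely observed particle systems, see Amorino, Puel \& Shevchenko \cite{APS}.
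\item \emph{Correlated noises.} For $H=1/2$, Comte \& Marie \cite{CM23} obtain variance terms proportional to $N^{-2}\sum_{i,k}|R_{i,k}|$; see also \cite{M25} for drifted processes. They point out that the likelihood involves $R^{-1}$, but that multiplying the system by $R^{-1/2}$ mixes its components, and they work with unweighted estimators.
\end{itemize}
Neither $\varrho_N$ nor $N^{-2}\sum_{i,k}|R_{i,k}|$ tends to zero in the one-factor model $R_{i,k}=\rho>0$ ($i\neq k$). The estimator of \cite{M} can indeed be inconsistent in that model (Remark \ref{rem_fp}).

\medskip
We show that this loss can be avoided for every invertible $R$, under one of the following local conditions.
\begin{itemize}
\item[(A0)] The function $b$ is constant on no neighborhood of $x_0$.
\item[(A1)] There exist $\fc_0,r_0>0$ and $d\geqslant0$ such that $|b'(x)|\geqslant\fc_0|x-x_0|^d$ whenever $0<|x-x_0|\leqslant r_0$.
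\end{itemize}
Condition (A1) implies (A0). It holds if $b'(x_0)\neq0$, as in both numerical models of \cite{M}, and for every nonconstant real-analytic $b$. We say that an estimator $\overline\theta_N$ satisfies (P0), respectively (P1), if for every $K>0$,
\begin{align}
&\lim_{x\to\infty}\ \sup_{N\geqslant1}\ \sup_R\ \sup_{|\theta_0|\leqslant K}\PP(\sqrt N|\overline\theta_N-\theta_0|>x)=0,\tag{P0}\\
&\sup_{N\geqslant1}\ \sup_R\ \sup_{|\theta_0|\leqslant K}N^{p/2}\,\E(|\overline\theta_N-\theta_0|^p)<\infty\ ;\quad\forall p\geqslant1,\tag{P1}
\end{align}
where $R$ ranges over \emph{all} invertible correlation matrices of size $N$. Our results are the following, with $T$ and $\theta_0$ arbitrary.
\begin{enumerate}
\item For $H>1/2$ and $b$ monotone, the equation of \cite{M} weighted by $R^{-1}$ has exactly one solution $\widetilde\theta_N$. With no truncation, it satisfies (P0) under (A0) and (P1) under (A1) (Theorem \ref{thm_fp}). For independent copies, the equation is that of \cite{M}.
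\item For every $H\in(0,1)$, and without monotonicity, the same holds for the maximum likelihood estimator $\theta_N^*$, which is explicit (Theorem \ref{thm_mle}). It comes with a confidence interval valid for each $N$ and $R$. Its studentized error is asymptotically standard normal when the smallest eigenvalue of $R$ is much larger than $1/N$ (Propositions \ref{prop_ci} and \ref{prop_clt}).
\item The rate cannot be improved, and if (A0) fails then no estimator is even consistent uniformly in $R$ (Proposition \ref{prop_low}). The bound \eqref{old} survives in that case, for all $H$, $T$, $\theta_0$ and $b\not\equiv0$ (Proposition \ref{prop_deg}).
\end{enumerate}
Weighting by an inverse covariance is the classical idea of generalized least squares, and the form of the likelihood is known \cite{KL,TV}. The main new step is in Section \ref{sec_den}: with high probability, the weighted denominators are at least of order $N$, whatever $R$ is. No law of large numbers is available at this level of generality, and we use a volume estimate in which the determinant of $R$ cancels. Sections \ref{sec_fp} and \ref{sec_mle} treat $\widetilde\theta_N$ and $\theta_N^*$.

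\medskip\noindent
{\bf Notation.} We fix $K>0$ and assume that $|\theta_0|\leqslant K$. The letter $\fc$ stands for positive constants which may change from line to line. They depend only on $(H,T,\sigma,x_0,b,K)$ and on their displayed arguments, never on $(N,R,\theta_0)$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1:=(1,\dots,1)^\top$, $b(\X_t):=(b(X_t^i))_i$ and $L:=1\vee\|b'\|_\infty$. The smallest eigenvalue of $R$ is $\mu(R)\in(0,1]$. The components of $\beta:=R^{-1/2}\B$ are independent fractional Brownian motions. Finally, $\gamma:=H/2$, and $\|\cdot\|_\gamma$ is the sum of the uniform norm and the $\gamma$-H\"older seminorm on $[0,T]$. By Gronwall's lemma,
\begin{equation}\label{apriori}
\|X^i\|_\gamma+\|b(X^i)\|_\gamma\leqslant\fc(1+\|B^i\|_\gamma),
\end{equation}
and $\|B^i\|_\gamma$ has Gaussian tails by Fernique's theorem.

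\section{A lower bound on the weighted denominators}\label{sec_den}

In this section $H\in(0,1)$. The denominators of both estimators will dominate a multiple of $\Lambda_N^2$, where
\[
\Lambda_N:=\sup_{0\leqslant s<t\leqslant T}\left|R^{-1/2}\int_s^tb(\X_u)du\right|.
\]
For $S\subset\{1,\dots,N\}$ and $v\in\RR^N$, let $R_S$ and $v_S$ be the corresponding principal submatrix and subvector. Since $|R^{-1/2}v|^2=\sup_a(2\langle a,v\rangle-\langle a,Ra\rangle)$, restricting to vectors $a$ supported in $S$ gives
\begin{equation}\label{sub}
|R^{-1/2}v|\geqslant|R_S^{-1/2}v_S|.
\end{equation}
A \emph{window} is a pair $w=([s,t],I)$, where $0\leqslant s<t\leqslant T$ and $I$ is a compact interval on which $b'$ does not vanish. Its \emph{weight} is $\omega(w):=(t-s)^2\min_I|b'|$. A path $x$ \emph{occupies} $w$ if $x_u\in I$ for every $u\in[s,t]$.

\begin{lemma}\label{lem_vol}
For every window $w$, every set $S$ of $n\geqslant1$ indices and every $y>0$,
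\[
\PP\big(X^i\textrm{ occupies $w$ for all }i\in S,\ \Lambda_N\leqslant y\sqrt n\big)\leqslant\left(\frac{\fc\,y}{\omega(w)}\right)^n.
\]
\end{lemma}

\begin{proof}
Write $w=([s,t],I)$. We proceed in two steps.

\smallskip\noindent
{\bf Step 1.} Put $g(u):=T^{-H}C_H(u,T)$, $\xi^i:=T^{-H}B_T^i$ and $\overline B^i:=B^i-\xi^ig$. By \eqref{cov}, the vector $\xi$ has law $\mathcal N(0,R)$ and is uncorrelated with, hence independent of, $(\overline B^1,\dots,\overline B^N)$. Moreover $g$ is absolutely continuous, $g(0)=0$, and
\[
g'(u)=HT^{-H}(u^{2H-1}+(T-u)^{2H-1})\geqslant HT^{H-1}\ ;\quad\forall u\in(0,T).
\]
We condition on $(\overline B^1,\dots,\overline B^N)$. For $z\in\RR$, let $x^{i,z}$ solve \eqref{sde} with $B^i$ replaced by $\overline B^i+zg$, so that $X^i=x^{i,\xi^i}$. For $z'>z$, the difference $\Delta:=x^{i,z'}-x^{i,z}$ satisfies
\[
\Delta_u=\theta_0\int_0^ua_v\Delta_vdv+\sigma(z'-z)g(u),\qquad a_v:=\int_0^1b'(x_v^{i,z}+r\Delta_v)dr.
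\]
Since $|a_v|\leqslant L$, solving this linear equation gives
\begin{equation}\label{mono}
\Delta_u=\sigma(z'-z)\int_0^ue^{\theta_0\int_v^ua_rdr}g'(v)dv\geqslant\kappa u(z'-z),\qquad\kappa:=\sigma HT^{H-1}e^{-KLT}.
\end{equation}
Let $E_i$ be the closed set of those $z$ for which $x^{i,z}$ occupies $w$, and let $F_i(z):=\int_s^tb(x_u^{i,z})du$. The sign of $b'$ is constant on $I$, so \eqref{mono} yields
\[
|F_i(z')-F_i(z)|\geqslant\ell|z'-z|\ ;\quad\forall z,z'\in E_i,\qquad\ell:=\kappa\,\omega(w)/2.
\]
Thus $F:(z_i)_{i\in S}\mapsto(F_i(z_i))_{i\in S}$ is injective on $E:=\prod_{i\in S}E_i$, and its inverse is $\ell^{-1}$-Lipschitz.

\smallskip\noindent
{\bf Step 2.} By \eqref{sub}, the event in the statement implies that $\xi_S\in E\cap F^{-1}(\mathcal E)$, where
\[
\mathcal E:=\{v\in\RR^n:|R_S^{-1/2}v|\leqslant y\sqrt n\}.
\]
The unit ball of $\RR^n$ has volume at most $(2\pi e/n)^{n/2}$. By Step 1, the volume of $E\cap F^{-1}(\mathcal E)$ is therefore at most $\ell^{-n}\det(R_S)^{1/2}(2\pi e)^{n/2}y^n$. The conditional density of $\xi_S$ is bounded by $(2\pi)^{-n/2}\det(R_S)^{-1/2}$. Multiplying the two bounds, the conditional probability is at most $(\sqrt e\,y/\ell)^n$.
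\end{proof}

The next lemma needs only the law of one path.

\begin{lemma}\label{lem_win}
Consider $m$ windows of weights at least $\omega_0>0$, and let $\eta$ be the probability that $X^1$ occupies none of them. For every $\eps>0$,
\[
\PP(\Lambda_N\leqslant\eps\sqrt N)\leqslant2\eta+m\left(\frac{\fc\,m^{3/2}\eps}{\omega_0}\right)^{\lceil N/(2m)\rceil}.
\]
\end{lemma}

\begin{proof}
The number of paths which occupy no window has mean $N\eta$. By Markov's inequality, outside an event of probability at most $2\eta$, at least $N/2$ paths occupy a window. One of the windows is then occupied by at least $n:=\lceil N/(2m)\rceil$ paths. Since $N\leqslant2mn$, there are at most $(eN/n)^n\leqslant(2em)^n$ sets of $n$ indices, and $\eps\sqrt N\leqslant\eps\sqrt{2m}\sqrt n$. We apply Lemma \ref{lem_vol} with $y=\eps\sqrt{2m}$, and sum over the windows and the sets of indices.
\end{proof}

\begin{proposition}\label{prop_den}
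Let $\Psi(\eps):=\sup_{N,R}\sup_{|\theta_0|\leqslant K}\PP(\Lambda_N\leqslant\eps\sqrt N)$.
\begin{enumerate}
\item Under {\rm(A0)}, $\Psi(\eps)\to0$ as $\eps\to0$. In particular, $\Lambda_N>0$ almost surely.
\item Under {\rm(A1)}, $\Psi(\eps)\leqslant\fc(q)\eps^q$ for every integer $q\geqslant1$ and every $\eps>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Step 1 proves (1), and Steps 2 to 4 prove (2).

\smallskip\noindent
{\bf Step 1.} By the law of the iterated logarithm (see \cite{Arc}), almost surely,
\[
\limsup_{t\downarrow0}\frac{\pm B_t^1}{t^H\sqrt{2\log\log(1/t)}}=1.
\]
The drift term in \eqref{sde} is $O(t)$, so the range of $X^1$ is a neighborhood of $x_0$. By (A0), it contains a point where $b'\neq0$.

Enumerate the windows $([s_j,t_j],I_j)$, $j\geqslant1$, having rational endpoints. Let $\eta_m(\theta_0)$ be the probability that there is no $j\leqslant m$ for which $X^1([s_j,t_j])$ lies in the interior of $I_j$. By the above and the continuity of $X^1$ and $b'$, $\eta_m(\theta_0)$ decreases to $0$ for each $\theta_0$. The path $X^1$ depends continuously on $\theta_0$ in the uniform norm, so $\eta_m$ is upper semicontinuous by Fatou's lemma. By Dini's theorem, $\eta_m\to0$ uniformly on $[-K,K]$. The exponent in Lemma \ref{lem_win} is at least $1$. Hence $\limsup_{\eps\to0}\Psi(\eps)\leqslant2\sup_{[-K,K]}\eta_m$ for each $m$, and we let $m\to\infty$.

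\smallskip\noindent
{\bf Step 2.} Assume (A1). It suffices to consider $\eps$ below a threshold which depends on $q$ but not on $(N,R,\theta_0)$. Put
\[
a:=d+7/\gamma\qquad\textrm{and}\qquad r:=\eps^{1/(2a)},
\]
with $\eps$ so small that $r\leqslant1$, $6r\leqslant r_0$ and $r^{2/\gamma}\leqslant T$. Divide $[0,T]$ into $\lceil Tr^{-2/\gamma}\rceil$ closed cells of equal length $\delta\in[r^{2/\gamma}/2,r^{2/\gamma}]$, and consider
\[
\Omega_r:=\{\|X^1-x_0\|_\infty\geqslant5r,\ \|X^1\|_\gamma\leqslant1/r\}.
\]
If $\|X^1-x_0\|_\infty<5r$, then $|\sigma B_t^1+\theta_0b(x_0)t|\leqslant5(1+KLT)r$ for every $t$. For each integer $k\geqslant1$, the vector $(B^1_{jT/k})_{1\leqslant j\leqslant k}$ has a bounded density, so this event has probability at most $\fc(k)r^k$. By \eqref{apriori}, the same bound holds for $\PP(\|X^1\|_\gamma>1/r)$. Choosing $k\geqslant2aq$, we get
\begin{equation}\label{good}
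\PP(\Omega_r^c)\leqslant\fc(q)\eps^q.
\end{equation}
On $\Omega_r$, the oscillation of $X^1$ on a cell is at most $\delta^\gamma/r\leqslant r$. Also, for one choice of the sign, $X^1$ reaches both $x_0\pm2r$ and $x_0\pm5r$. So it stays in $x_0\pm[r,3r]$ during one cell, and in $x_0\pm[4r,6r]$ during another.

\smallskip\noindent
{\bf Step 3 ($N\geqslant\eps^{-1/2}$).} Consider the windows made of a cell and one of the two intervals $x_0\pm[r,3r]$. Their number is $m\leqslant4Tr^{-2/\gamma}\leqslant4T\eps^{-1/7}$, and their weights are at least $\omega_0:=\fc_0r^{d+4/\gamma}/4$. Therefore
\[
\frac{m^{3/2}\eps}{\omega_0}\leqslant\fc\,\eps r^{-a}=\fc\,\eps^{1/2}\qquad\textrm{and}\qquad\frac N{2m}\geqslant\frac{\eps^{-5/14}}{8T}\geqslant2q+1
\]
for small $\eps$. By Step 2, $\eta\leqslant\PP(\Omega_r^c)$. Lemma \ref{lem_win} and \eqref{good} give, for small $\eps$,
\[
\PP(\Lambda_N\leqslant\eps\sqrt N)\leqslant\fc(q)\eps^q+4T\eps^{-1/7}(\fc\,\eps^{1/2})^{2q+1}\leqslant\fc(q)\eps^q.
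\]

\smallskip\noindent
{\bf Step 4 ($N<\eps^{-1/2}$).} Here one path is enough. By (A1), $b$ is monotone on $x_0\pm[r,6r]$, and its values on $x_0\pm[r,3r]$ and on $x_0\pm[4r,6r]$ are separated by at least $\fc_0r^{d+1}$. On $\Omega_r$, the integrals of $b(X^1)$ over the two cells found in Step 2 thus differ by at least $\fc_0r^{d+1}\delta\geqslant\fc_0r^a/2$. By \eqref{sub} with $S=\{1\}$, for small $\eps$,
\[
\Lambda_N\geqslant\fc_0\eps^{1/2}/4>\eps^{3/4}>\eps\sqrt N\quad\textrm{on }\Omega_r.
\]
We conclude by \eqref{good}.
\end{proof}

The last lemma of this section turns Proposition \ref{prop_den} into risk bounds. It needs no upper bound on the denominator, which may be arbitrarily large when $R$ is nearly singular.

\begin{lemma}\label{lem_ratio}
Let $U$ and $D\geqslant0$ be random variables, and let $\lambda,\fa,\nu>0$ satisfy, for both signs,
\begin{equation}\label{expo}
\E\exp\left(\pm\frac{\lambda U}{\sqrt\nu}-\fa\left(1+\frac D\nu\right)\right)\leqslant1.
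\end{equation}
\begin{enumerate}
\item There is a random variable $\Xi\geqslant0$ such that $\E(e^\Xi)\leqslant3$ and
\[
\lambda\sqrt\nu\,\frac{|U|}D\leqslant\fa+(\fa+\Xi)\frac\nu D\quad\textrm{on }\{D>0\}.
\]
\item Suppose that $\overline\theta_N-\theta_0=U/D$, that $D\geqslant\fc\Lambda_N^2$, and that \eqref{expo} holds with $\nu=N$ and with $\lambda,\fa$ not depending on $(N,R,\theta_0)$. Then $\overline\theta_N$ satisfies {\rm(P0)} under {\rm(A0)}, and {\rm(P1)} under {\rm(A1)}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take for $\Xi$ the positive part of $\lambda|U|/\sqrt\nu-\fa(1+D/\nu)$. For (2), Proposition \ref{prop_den} shows that $N/D$ is tight under (A0) and bounded in every $\mathbb L^p$ under (A1), uniformly in $(N,R,\theta_0)$. The claim follows from (1) and the Cauchy--Schwarz inequality.
\end{proof}

\section{Case $H>1/2$}\label{sec_fp}

In this section $H\in(1/2,1)$ and $\alpha_H:=H(2H-1)$. Integrals against $\X$ and $\B$ are Young integrals.

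\subsection{Basics on the weighted Skorokhod integral}
For a continuous path $x$ and $\theta\in\RR$, put
\[
\Pi(\theta,x):=\alpha_H\int_0^T\int_0^tb'(x_t)\exp\left(\theta\int_s^tb'(x_u)du\right)(t-s)^{2H-2}dsdt.
\]
We define
\[
D_N:=\int_0^T|R^{-1/2}b(\X_t)|^2dt,\qquad
U_N:=\int_0^T\langle R^{-1}b(\X_t),d\B_t\rangle-\sigma\sum_{i=1}^N\Pi(\theta_0,X^i),
\]
and the auxiliary estimator $\widehat\theta_N:=\theta_0+\sigma U_N/D_N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{DLambda}
D_N\geqslant\Lambda_N^2/T.
\end{equation}

The variable $U_N$ is the Skorokhod integral of $R^{-1/2}b(\X)$ with respect to $\beta$, written as a Young integral minus a trace term as in \cite[Proposition 5.2.3]{Nu}. The matrix $R$ disappears from the trace term because $\sum_j(R^{-1/2})_{j,i}(R^{1/2})_{i,j}=1$. For independent copies, $\widehat\theta_N$ is thus the least squares estimator of \cite{M}. The proofs below use only the pathwise definition of $U_N$.

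\subsection{Risk bound on the auxiliary estimator}
The variance of $U_N$ need not be bounded uniformly in $R$, so we compare $U_N$ directly with $D_N$. The proof is a finite-dimensional version of Ramer's change of variables formula \cite{Ra}.

\begin{proposition}\label{prop_exp}
Let $A:=\sigma Le^{KLT}$ and $\lambda_0:=(2AT^{2H})^{-1}$. For $|\lambda|\leqslant\lambda_0$,
\begin{equation}\label{ramer}
\E\exp\big(\lambda U_N-\lambda^2(HT^{2H-1}D_N+A^2T^{4H}N)\big)\leqslant1.
\end{equation}
Consequently, $\widehat\theta_N$ satisfies {\rm(P0)} under {\rm(A0)}, and {\rm(P1)} under {\rm(A1)}.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{ramer} with $\lambda=\pm\lambda_0/\sqrt N$, from \eqref{DLambda} and from Lemma \ref{lem_ratio}. We prove \eqref{ramer} in three steps.

\smallskip\noindent
{\bf Step 1.} Let $h:=T/n$, $t_j:=jh$ and $\zeta^i:=(B^i_{t_{j+1}}-B^i_{t_j})_{0\leqslant j<n}$. The vector $(\zeta^1,\dots,\zeta^N)$ has law $\mathcal N(0,R\otimes\Sigma)$, where $\Sigma$ is the positive definite matrix with entries
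\begin{equation}\label{Sigma}
\Sigma_{j,l}=\alpha_H\int_{t_j}^{t_{j+1}}\int_{t_l}^{t_{l+1}}|t-s|^{2H-2}dsdt\geqslant0.
\end{equation}
These entries add up to $T^{2H}$. The sum of row $j$ is $C_H(t_{j+1},T)-C_H(t_j,T)$, so
\begin{equation}\label{op}
\|\Sigma\|_{\rm op}\leqslant2HT^{2H-1}h.
\end{equation}
For $z\in\RR^n$, consider the Euler scheme $x_{j+1}=x_j+\theta_0hb(x_j)+\sigma z_j$ started at $x_0$, and put $v(z):=(b(x_j))_{0\leqslant j<n}$. Then
\begin{equation}\label{dv}
\partial_lv_j(z)=\sigma b'(x_j)\mathbf 1_{l<j}\prod_{l<k<j}(1+\theta_0hb'(x_k)),\qquad|\partial_lv_j(z)|\leqslant A.
\end{equation}
Since $\Sigma$ has nonnegative entries, $P(z):=\Sigma^{1/2}\nabla v(z)\Sigma^{1/2}$ satisfies
\[
\|P(z)\|_{\rm HS}^2=\sum_{j,j',l,l'}\partial_lv_j\,\partial_{l'}v_{j'}\,\Sigma_{l,l'}\Sigma_{j,j'}\leqslant A^2T^{4H}.
\]
In particular $\|\lambda P(z)\|_{\rm HS}\leqslant1/2$.

\smallskip\noindent
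{\bf Step 2.} Let $\Phi(z):=z-\lambda\Sigma v(z)$. In the coordinates $\Sigma^{-1/2}z$, this map is the identity minus a $1/2$-Lipschitz map of class $C^1$, so it is a diffeomorphism of $\RR^n$. Since $|{\rm tr}(P^k)|\leqslant\|P\|_{\rm HS}^k$ for $k\geqslant2$,
\[
\log\det\nabla\Phi(z)=-\sum_{k\geqslant1}\frac{\lambda^k}k{\rm tr}(P(z)^k)\geqslant-\lambda\,{\rm tr}\,P(z)-\lambda^2A^2T^{4H}.
\]
Let $p$ be the density of $\mathcal N(0,R\otimes\Sigma)$ and $v^i:=v(\zeta^i)$. Changing variables by $\Phi$ in each of the $N$ blocks,
\[
1=\E\left[\frac{p(\Phi(\zeta^1),\dots,\Phi(\zeta^N))}{p(\zeta^1,\dots,\zeta^N)}\prod_{i=1}^N\det\nabla\Phi(\zeta^i)\right].
\]
The logarithm of the ratio of densities is
\[
\lambda\sum_{i,k}(R^{-1})_{i,k}\langle v^i,\zeta^k\rangle-\frac{\lambda^2}2\sum_{i,k}(R^{-1})_{i,k}\langle v^i,\Sigma v^k\rangle.
\]
Together with \eqref{op}, this proves \eqref{ramer} with $U_N$ and $D_N$ replaced by
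\[
U_{N,n}:=\sum_{i,k}(R^{-1})_{i,k}\langle v^i,\zeta^k\rangle-\sum_i{\rm tr}\,P(\zeta^i),\qquad D_{N,n}:=h\sum_{i,k}(R^{-1})_{i,k}\langle v^i,v^k\rangle.
\]

\smallskip\noindent
{\bf Step 3 (conclusion).} Let $n\to\infty$, with $N$, $R$ and $\alpha\in(1/2,H)$ fixed. Almost surely, $\X$ and $\B$ are $\alpha$-H\"older. By the discrete Gronwall lemma, the Euler scheme driven by $\zeta^i$ satisfies $\max_j|x_j-X^i_{t_j}|=O(h^\alpha)$. So $D_{N,n}\to D_N$, and
\[
\langle v^i,\zeta^k\rangle=\sum_jb(X^i_{t_j})(B^k_{t_{j+1}}-B^k_{t_j})+O(h^{2\alpha-1})\longrightarrow\int_0^Tb(X_t^i)dB_t^k.
\]
Next, ${\rm tr}\,P(\zeta^i)=\sum_{l<j}\Sigma_{j,l}\,\partial_lv_j(\zeta^i)$. For fixed $s<t<T$, with $l=\lfloor s/h\rfloor$ and $j=\lfloor t/h\rfloor$, the quantity \eqref{dv} tends to $\sigma b'(X_t^i)\exp(\theta_0\int_s^tb'(X_u^i)du)$. By \eqref{Sigma} and dominated convergence, ${\rm tr}\,P(\zeta^i)\to\sigma\Pi(\theta_0,X^i)$. Hence $U_{N,n}\to U_N$ almost surely, and Fatou's lemma gives \eqref{ramer}.
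\end{proof}

\subsection{A computable estimator}
Following \cite{M}, we replace $\theta_0$ by the unknown in the trace term. This gives the equation
\begin{equation}\label{fp}
\theta=\frac1{D_N}\left(\int_0^T\langle R^{-1}b(\X_t),d\X_t\rangle-\sigma^2\sum_{i=1}^N\Pi(\theta,X^i)\right),
\end{equation}
which involves only the data. For independent copies it is Equation (2) of \cite{M}. In \cite{M,ACM}, the short horizon serves to make the right-hand side a contraction. We use its monotonicity instead.

\begin{theorem}\label{thm_fp}
Let $H\in(1/2,1)$, $T>0$ and $\theta_0\in\RR$, and let $b$ be monotone.
\begin{enumerate}
\item On $\{D_N>0\}$, Equation \eqref{fp} has exactly one real solution $\widetilde\theta_N$, and
\[
|\widetilde\theta_N-\theta_0|\leqslant|\widehat\theta_N-\theta_0|.
\]
\item Under {\rm(A0)}, $D_N>0$ almost surely and $\widetilde\theta_N$ satisfies {\rm(P0)}.
\item Under {\rm(A1)}, $\widetilde\theta_N$ satisfies {\rm(P1)}. In particular, for all $N\geqslant1$ and all invertible correlation matrices $R$,
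\[
\E[(\widetilde\theta_N-\theta_0)^2]\leqslant\frac\fc N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G(\theta)$ be the left-hand side of \eqref{fp} minus its right-hand side. We have
\[
\partial_\theta\Pi(\theta,x)=\alpha_H\int_0^T\int_0^t\left(\int_s^tb'(x_t)b'(x_u)du\right)e^{\theta\int_s^tb'(x_u)du}(t-s)^{2H-2}dsdt,
\]
which is nonnegative because $\alpha_H>0$ and $b'$ does not change sign. So $G'\geqslant1$ on $\RR$. Hence $G$ has a unique zero $\widetilde\theta_N$, and
\begin{equation}\label{resid}
|\theta-\widetilde\theta_N|\leqslant|G(\theta)|\ ;\quad\forall\theta\in\RR.
\end{equation}
By \eqref{sde}, $G(\theta_0)=-\sigma U_N/D_N=\theta_0-\widehat\theta_N$, which proves (1). Assertions (2) and (3) follow from \eqref{DLambda} and Propositions \ref{prop_den} and \ref{prop_exp}.
\end{proof}

\begin{remark}\label{rem_fp}\leavevmode
\begin{enumerate}
\item The solution lies between $0$ and $-G(0)$. It can be found by bisection, and \eqref{resid} bounds the numerical error.
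\item The proof of Theorem \ref{thm_fp}.(1) is unchanged if $R^{-1}$ is replaced by the identity in \eqref{fp}, $D_N$ and $U_N$, whatever the dependence between the copies. Combined with the risk bound on the unweighted auxiliary estimator \cite[Proposition 3.3]{M}, it gives the bound \eqref{old} for the unweighted solution, truncated only where its denominator is small, with no condition on $T$ or on the sign of $\theta_0$.
\item The weights cannot be dropped from Theorem \ref{thm_fp}.(2). Take $b(x)=-x$, $x_0=0$, $\theta_0>0$ and $R_{i,k}=\rho\in(0,1)$ for $i\neq k$. We may write $X^i=\sqrt\rho\,O^0+\sqrt{1-\rho}\,O^i$, where the $O^i$ are independent copies of $X^1$. Let $q(x):=x_T^2/2+\theta_0\int_0^Tx_t^2dt$. Here $\Pi(\theta,x)=\Pi(\theta)$ does not depend on $x$. If the solution of the unweighted equation were consistent, that equation would force $N^{-1}\sum_iq(X^i)\to-\sigma^2\Pi(\theta_0)$ in probability. But this average tends to $\rho q(O^0)+(1-\rho)\E(q(O^1))$, which is not constant.
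\end{enumerate}
\end{remark}

\section{Case $H\in(0,1)$}\label{sec_mle}

The proof of Theorem \ref{thm_fp} uses the signs of $\alpha_H$ and $b'$. If the noise is whitened in time as well as across the copies, the Skorokhod integral becomes an It\^o integral and no equation is left to solve. From now on, $H\in(0,1)$ and $b$ need not be monotone.

\subsection{Basics on the likelihood}
Put $e_H:=1/2-H$ and $\fa_H:=[\Gamma(2-2H)/(2H\Gamma(3/2-H)^3\Gamma(H+1/2))]^{1/2}$. Consider the linear, nonanticipating transformations
\begin{align*}
(\mathcal Ty)_t&:=\fa_H\int_0^ts^{-e_H}\,d_s\left(\int_0^su^{e_H}(s-u)^{e_H}dy_u\right),\\
(\mathcal A\varphi)_t&:=\fa_Ht^{-e_H}\frac d{dt}\int_0^tu^{e_H}(t-u)^{e_H}\varphi_udu,
\end{align*}
acting componentwise on vectors. The integrals defining $\mathcal T$ are taken pathwise, by integration by parts. We use the following known facts; see Norros et al. \cite{NVV} and Nualart \& Ouknine \cite[Section 2]{NO}. The process $W:=\mathcal T\beta$ is a standard $N$-dimensional Brownian motion with the same filtration as $\beta$, and $\beta_t=\int_0^tk_H(t,s)dW_s$ for a deterministic Volterra kernel $k_H$. For every $\gamma$-H\"older function $\varphi$ (note that $\gamma>H-1/2$),
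\begin{equation}\label{inv}
\mathcal T\left(\int_0^\cdot\varphi_udu\right)=\int_0^\cdot(\mathcal A\varphi)_udu,\qquad\int_0^tk_H(t,u)(\mathcal A\varphi)_udu=\int_0^t\varphi_udu.
\end{equation}
The derivative in the definition of $\mathcal A$ equals
\[
\frac{\Gamma(1+e_H)^2}{\Gamma(1+2e_H)}t^{2e_H}\varphi_t+e_H\int_0^tu^{e_H}(t-u)^{e_H-1}(\varphi_u-\varphi_t)du.
\]
So, with $\|\cdot\|_*:=\|\cdot\|_\infty$ if $H\leqslant1/2$ and $\|\cdot\|_*:=\|\cdot\|_\gamma$ if $H>1/2$,
\begin{equation}\label{Abound}
|(\mathcal A\varphi)_t|\leqslant\fc\,t^{1/2-H}\|\varphi\|_*.
\end{equation}

Now define, from the data,
\[
Z:=\sigma^{-1}R^{-1/2}\mathcal T(\X-x_0\mathbf 1),\qquad Q:=\sigma^{-1}R^{-1/2}\mathcal A(b(\X)),\qquad J_N:=\int_0^T|Q_t|^2dt.
\]
By \eqref{Abound}, $J_N$ is finite. By \eqref{sde} and \eqref{inv}, $dZ_t=\theta_0Q_tdt+dW_t$. Our second estimator is the ratio
\[
\theta_N^*:=\frac1{J_N}\int_0^T\langle Q_t,dZ_t\rangle=\theta_0+\frac{M_N}{J_N},\qquad M_N:=\int_0^T\langle Q_t,dW_t\rangle,
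\]
where the integrals are It\^o integrals, and $\theta_N^*:=0$ if $J_N=0$. Let $\PP_\theta$ be the law of $\X$ when the parameter is $\theta$. The next lemma shows in particular that $\theta_N^*$ maximizes the likelihood.

\begin{lemma}\label{lem_lik}
We have $J_N\geqslant\sigma^{-2}T^{-2H}\Lambda_N^2$. Moreover, for every $\lambda\in\RR$,
\begin{equation}\label{lik}
\frac{d\PP_{\theta_0+\lambda}}{d\PP_{\theta_0}}(\X)=\exp\left(\lambda M_N-\frac{\lambda^2}2J_N\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{inv},
\[
\sigma^{-1}R^{-1/2}\int_s^tb(\X_u)du=\int_0^T(k_H(t,u)-k_H(s,u))Q_udu,
\]
and the $\mathbb L^2$-norm of $k_H(t,\cdot)-k_H(s,\cdot)$ is $|t-s|^H$. The first assertion follows by the Cauchy--Schwarz inequality.

Fix $N$, $R$ and $\lambda$. By \eqref{apriori}, \eqref{Abound} and Fernique's theorem, $\E\exp(\frac{\lambda^2}2\int_s^t|Q_u|^2du)$ is finite on each interval $[s,t]$ of a fine enough partition of $[0,T]$. By Novikov's criterion in its piecewise form \cite[Corollary 3.5.14]{KS}, the right-hand side of \eqref{lik} has mean $1$. Under the probability with this density, $W-\lambda\int_0^\cdot Q_udu$ is a Brownian motion by Girsanov's theorem. By \eqref{inv}, $\B-\lambda\sigma^{-1}\int_0^\cdot b(\X_u)du$ is then a centered Gaussian process with covariance \eqref{cov}, so $\X$ has law $\PP_{\theta_0+\lambda}$. Since $M_N$ and $J_N$ are functions of $\X$, \eqref{lik} follows.
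\end{proof}

\subsection{Risk bounds}

\begin{theorem}\label{thm_mle}
Let $H\in(0,1)$, $T>0$ and $\theta_0\in\RR$. The estimator $\theta_N^*$ satisfies {\rm(P0)} under {\rm(A0)}, and {\rm(P1)} under {\rm(A1)}. In particular, under {\rm(A1)}, for all $N\geqslant1$ and all invertible correlation matrices $R$,
\[
\E[(\theta_N^*-\theta_0)^2]\leqslant\frac\fc N.
\]
\end{theorem}

\begin{proof}
By \eqref{lik}, the pair $(M_N,J_N)$ satisfies \eqref{expo} for every $\nu>0$, with $\lambda=1$ and $\fa=1/2$. Since $J_N\geqslant\fc\Lambda_N^2$, Lemma \ref{lem_ratio}.(2) applies.
\end{proof}

Without (A0), the bound \eqref{old} still holds after a truncation like that of \cite{M}. Put
\[
m_N:=\frac1N\sum_{i=1}^N|v_i|,\qquad v_i:=\int_0^Tb(X_t^i)dt.
\]
If $b\not\equiv0$, then $\E|v_1|>0$. Indeed, fractional Brownian motion has full support and the solution map of \eqref{sde} is a homeomorphism, so the law of $X^1$ charges every nonempty open set of continuous paths started at $x_0$.

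\begin{proposition}\label{prop_deg}
Let $H\in(0,1)$, $T>0$, $\theta_0\in\RR$ and $b\not\equiv0$. For every $\fd\in(0,\E|v_1|/2]$,
\[
\E[(\theta_N^*\mathbf 1_{m_N\geqslant\fd}-\theta_0)^2]\leqslant\frac{\fc\,\varrho_N}{\fd^2}.
\]
\end{proposition}

\begin{proof}
Let $a_i$ be the sign of $v_i$. Then $\langle a,Ra\rangle\leqslant N+|\mathcal R_N|=N^2\varrho_N$, so
\[
Nm_N=\langle R^{1/2}a,R^{-1/2}v\rangle\leqslant N\varrho_N^{1/2}\Lambda_N.
\]
Thus $J_N\geqslant\fc\,\nu$ on $\{m_N\geqslant\fd\}$, with $\nu:=\fd^2/\varrho_N$. Lemma \ref{lem_ratio}.(1) gives $\E[(\theta_N^*-\theta_0)^2\mathbf 1_{m_N\geqslant\fd}]\leqslant\fc/\nu$. Finally, $v_i$ and $v_k$ are independent when $R_{i,k}=0$, so $\PP(m_N<\fd)\leqslant\fd^{-2}{\rm var}(m_N)\leqslant\fd^{-2}\varrho_N\E(v_1^2)$.
\end{proof}

\begin{remark}\label{rem_R}\leavevmode
\begin{enumerate}
\item Knowing $R$ is no restriction with continuous observations, as noted in \cite[Remark 2.1]{M} for $H=1/2$. Let $\Delta_j$ denote increments over the $2^n$ dyadic cells of $[0,T]$. Almost surely,
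\[
\frac{2^{n(2H-1)}}{\sigma^2T^{2H}}\sum_j\Delta_jX^i\,\Delta_jX^k\longrightarrow R_{i,k}.
\]
This follows by polarization from the quadratic variation theorem for fractional Brownian motion, of which $B^i\pm B^k$ are multiples. The drift does not contribute, since its normalized quadratic variation is $O(2^{n(2H-2)})$.
\item If $R$ is singular, it has an invertible principal submatrix of size ${\rm rank}(R)$. Keeping the corresponding paths, Theorems \ref{thm_fp} and \ref{thm_mle} hold with ${\rm rank}(R)$ in place of $N$.
\item Consider the pathwise equation $dX_t=\theta_0b(X_t)dt+\varsigma(X_t)dB_t$ of \cite{ACM}, where $H>1/3$, the coefficients are smooth, and $\varsigma$ is bounded and bounded away from zero. As recalled there, a primitive $F$ of $1/\varsigma$ turns it into \eqref{sde}, with drift function $(b/\varsigma)\circ F^{-1}$. The derivative of this function is $\psi\circ F^{-1}$, where $\psi:=b'-b\varsigma'/\varsigma$. So our results apply to $F(X^1),\dots,F(X^N)$ whenever $\psi$ is bounded, with the conditions on $b'$ read on $\psi$.
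\end{enumerate}
\end{remark}

\subsection{Confidence intervals}
The first interval is non-asymptotic. Its level comes from the method of mixtures (see de la Pe\~na et al. \cite{DKL}), and its length is controlled by Section \ref{sec_den}.

\begin{proposition}\label{prop_ci}
Assume {\rm(A0)}, let $\alpha\in(0,1)$, and put
\[
\mathfrak r_N:=\frac1{J_N}\left[(N+J_N)\log\left(\frac{N+J_N}{\alpha^2N}\right)\right]^{1/2}.
\]
For every $N$ and $R$, $\PP(|\theta_N^*-\theta_0|\leqslant\mathfrak r_N)\geqslant1-\alpha$. Under {\rm(A1)}, $\E(\mathfrak r_N)\leqslant\fc\sqrt{\log(e/\alpha)/N}$.
\end{proposition}

\begin{proof}
Integrating \eqref{lik} in $\lambda$ against $\mathcal N(0,1/N)$ gives
\[
\E\left[\left(\frac N{N+J_N}\right)^{1/2}\exp\left(\frac{M_N^2}{2(N+J_N)}\right)\right]=1,
\]
and Markov's inequality gives the level. Since $\log(1+x)\leqslant1+x$,
\[
\sqrt N\,\mathfrak r_N\leqslant(1+N/J_N)\sqrt{1+2\log(1/\alpha)}.
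\]
Under (A1), $\E(N/J_N)\leqslant\fc$ by Proposition \ref{prop_den} and Lemma \ref{lem_lik}.
\end{proof}

The second interval is asymptotically exact. There is no condition on the large eigenvalues of $R$, so the one-factor model is covered, and $J_N/N$ need not converge. As in the theory of local asymptotic mixed normality \cite[Chapter 6]{LY}, the point is that $J_N$ is insensitive to local changes of the parameter. Since $J_N$ may have no deterministic order of magnitude, we average over the scale of these changes.

\begin{proposition}\label{prop_clt}
Assume {\rm(A0)} and, if $H>1/2$, that $b'$ is Lipschitz. Let $R=R^{(N)}$ satisfy $N\mu(R^{(N)})\to\infty$. Then
\[
\chi_N:=J_N^{1/2}(\theta_N^*-\theta_0)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,1).
\]
Hence, if $u_{1-\alpha/2}$ is the standard normal quantile of order $1-\alpha/2$, the interval with endpoints $\theta_N^*\pm u_{1-\alpha/2}J_N^{-1/2}$ contains $\theta_0$ with probability tending to $1-\alpha$.
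\end{proposition}

\begin{proof}
Write $\mu_N:=\mu(R^{(N)})$. There are three steps.

\smallskip\noindent
{\bf Step 1.} For $|\lambda|\leqslant1$, let $X^{i,\lambda}$ solve \eqref{sde} with parameter $\theta_0+\lambda$ and the same noise, and let $J_N^\lambda$ be the statistic $J_N$ computed from these paths. The difference $\Delta^i:=X^{i,\lambda}-X^i$ is of class $C^1$. By Gronwall's lemma, it is bounded, together with its derivative, by $\fc|\lambda|(1+\|B^i\|_\gamma)$. Writing $b(X^{i,\lambda})-b(X^i)=\Delta^i\int_0^1b'(X^i+r\Delta^i)dr$ and using \eqref{apriori}, we get
\[
\|b(X^{i,\lambda})-b(X^i)\|_*\leqslant\fc|\lambda|(1+\|B^i\|_\gamma)^2.
\]
By \eqref{Abound} and the triangle inequality in $\mathbb L^2([0,T];\RR^N)$,
\begin{equation}\label{stab}
|(J_N^\lambda)^{1/2}-J_N^{1/2}|\leqslant|\lambda|V_N,\qquad V_N^2:=\frac\fc{\mu_N}\sum_{i=1}^N(1+\|B^i\|_\gamma)^4.
\end{equation}
Let $\lambda_N:=N^{-1/2}(N\mu_N)^{1/8}$. Then $\lambda_N\to0$ and $\lambda_N^2\E(V_N)\leqslant\fc(N\mu_N)^{-1/4}\to0$. Moreover, $A_N:=\lambda_NJ_N^{1/2}\to\infty$ in probability by Proposition \ref{prop_den}.(1) and Lemma \ref{lem_lik}.

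\smallskip\noindent
{\bf Step 2.} Let $\varphi\geqslant0$ be Lipschitz with compact support, and let $f(a):=|a|\varphi(a)$, which is Lipschitz too. By \eqref{lik},
\[
\E\big[e^{\lambda M_N-\lambda^2J_N/2}f(\lambda J_N^{1/2})\big]=\E\big[f(\lambda(J_N^\lambda)^{1/2})\big].
\]
By \eqref{stab}, the right-hand side differs from $\E[f(\lambda J_N^{1/2})]$ by at most ${\rm Lip}(f)\lambda^2\E(V_N)$. Integrate against $d\lambda/|\lambda|$ over $[-\lambda_N,\lambda_N]$, and substitute $a=\lambda J_N^{1/2}$ inside the expectations. With
\[
Y_N:=\int_{|a|\leqslant A_N}\varphi(a)e^{a\chi_N-a^2/2}da,
\]
we obtain
\begin{equation}\label{mean}
\E(Y_N)=\E\left(\int_{|a|\leqslant A_N}\varphi(a)da\right)+O(\lambda_N^2\E(V_N))\longrightarrow\int_\RR\varphi(a)da.
\end{equation}
The same argument works with $(2\lambda_N,2A_N)$ in place of $(\lambda_N,A_N)$. By the Cauchy--Schwarz inequality,
\[
Y_N^2\leqslant\frac12\left(\int_\RR\varphi(a)da\right)\int_{|a|\leqslant2A_N}\varphi(a/2)e^{a^2/4}\,e^{a\chi_N-a^2/2}da.
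\]
Applying this second version of \eqref{mean} to $a\mapsto\varphi(a/2)e^{a^2/4}$ shows that $\limsup_N\E(Y_N^2)<\infty$.

\smallskip\noindent
{\bf Step 3 (conclusion).} With probability tending to $1$, $Y_N=h_\varphi(\chi_N)$, where $h_\varphi(z):=\int_\RR\varphi(a)e^{az-a^2/2}da$. If $\varphi$ is even and nonzero, then $h_\varphi(z)\to\infty$ as $|z|\to\infty$, so $(\chi_N)$ is tight by \eqref{mean}. Let $\chi$ be the limit in law of a subsequence. By uniform integrability and \eqref{mean}, $\E(h_\varphi(\chi))=\int_\RR\varphi(a)da$ for every $\varphi$ as in Step 2. Hence $\E(e^{a\chi})=e^{a^2/2}$ for almost every $a$. This Laplace transform is then finite and continuous on $\RR$, so the identity holds for every $a$, and $\chi$ is standard normal.
\end{proof}

\subsection{Optimality}
Below, $\overline\theta_N$ is any estimator, which may use $R$, and $\E_\theta$ is the expectation under $\PP_\theta$.

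\begin{proposition}\label{prop_low}\leavevmode
\begin{enumerate}
\item For every $N$ and $R$,
\[
\sup_{|\theta|\leqslant K}\E_\theta[(\overline\theta_N-\theta)^2]\geqslant\frac{\fc\,\mu(R)}N.
\]
If $b(x)=x_0-x$, this holds with $1$ in place of $\mu(R)$.
\item For every $N$, $R$, $\theta_0$ and $x>0$,
\[
\PP_{\theta_0}(|\theta_N^*-\theta_0|\geqslant x)\leqslant3\max_{\theta\in\{\theta_0,\theta_0\pm2x\}}\PP_\theta(|\overline\theta_N-\theta|\geqslant x).
\]
\item If {\rm(A0)} fails, there are invertible correlation matrices $R^{(N)}$ for which an estimator that is consistent at $\theta=0$ is consistent at no other value of $\theta$.
\end{enumerate}
In particular, an estimator satisfying {\rm(P0)} exists if and only if {\rm(A0)} holds.
\end{proposition}

\begin{proof}
(1) We use Le Cam's two-point method. By \eqref{lik}, the Kullback--Leibler divergence of $\PP_0$ with respect to $\PP_\lambda$ is $\lambda^2\E_0(J_N)/2$. By \eqref{apriori} and \eqref{Abound}, $\E_0(J_N)\leqslant\fc N/\mu(R)$. Take for $\lambda\in(0,K]$ a small enough multiple of $(\mu(R)/N)^{1/2}$. By Pinsker's inequality, $\PP_0$ and $\PP_\lambda$ are then at total variation distance at most $1/2$. So, under one of them, the error of $\overline\theta_N$ is at least $\lambda/2$ with probability at least $1/4$. If $b(x)=x_0-x$, then $Q=-\mathcal A\beta$ under $\PP_0$, and $\E_0(J_N)\leqslant\fc N$ for every $R$.

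\smallskip\noindent
(2) This is the Neyman--Pearson argument. By \eqref{lik},
\[
\frac{d\PP_{\theta_0+2x}}{d\PP_{\theta_0}}=\exp\big(2xJ_N(\theta_N^*-\theta_0-x)\big)\geqslant1\quad\textrm{on }\{\theta_N^*\geqslant\theta_0+x\}.
\]
Therefore
\[
\PP_{\theta_0}(\theta_N^*\geqslant\theta_0+x)\leqslant\PP_{\theta_0}(\overline\theta_N\geqslant\theta_0+x)+\PP_{\theta_0+2x}(\overline\theta_N<\theta_0+x).
\]
We add the symmetric inequality for $\{\theta_N^*\leqslant\theta_0-x\}$.

\smallskip\noindent
(3) Suppose that $b$ is constant on $I:=[x_0-r,x_0+r]$, $r>0$. Let $\tau:=1/(2N)$, and let $R^{(N)}_{i,k}:=1-\tau$ for $i\neq k$. We may write $B^i=\sqrt{1-\tau}\,\overline\beta^0+\sqrt\tau\,\overline\beta^i$ with independent fractional Brownian motions $\overline\beta^0,\dots,\overline\beta^N$. A union bound with fourth moments shows that $\sqrt\tau\max_{1\leqslant i\leqslant N}\|\overline\beta^i\|_\infty\to0$ in probability. So, under $\PP_0$, all the paths stay in $I$ with probability at least $p_0-o(1)$, where $p_0:=\PP(\sigma\|\overline\beta^0\|_\infty\leqslant r/2)>0$. On that event $b(\X)=b(x_0)\mathbf 1$, and
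\[
\langle\mathbf 1,(R^{(N)})^{-1}\mathbf 1\rangle=\frac N{N(1-\tau)+\tau}\leqslant2,
\]
so $J_N\leqslant\fc_1$ for a constant $\fc_1$.

Let $\theta\neq0$ and $\mathcal L:=d\PP_\theta/d\PP_0$. By \eqref{lik}, $\mathcal L^{-1}=e^{\theta^2J_N}d\PP_{-\theta}/d\PP_0$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\[
\PP_0(E\cap\{J_N\leqslant\fc_1\})^2\leqslant\E_0(\mathcal L\mathbf 1_E)\,\E_0(\mathcal L^{-1}\mathbf 1_{J_N\leqslant\fc_1})\leqslant e^{\theta^2\fc_1}\PP_\theta(E).
\]
Take $E=\{|\overline\theta_N|<|\theta|/2\}$. If $\overline\theta_N$ is consistent at $0$, then $\liminf_N\PP_\theta(E)\geqslant p_0^2e^{-\theta^2\fc_1}>0$, so it is not consistent at $\theta$. The final assertion follows from this and Theorem \ref{thm_mle}.
\end{proof}

\begin{remark}
Under (A1), Theorem \ref{thm_mle} and Proposition \ref{prop_low}.(1) show that the minimax quadratic risk for the least favorable $R$ is of order exactly $1/N$. Up to a constant, independent copies are therefore the worst case. Proposition \ref{prop_low}.(2) shows that if a particular $R$ allows a faster rate, then $\theta_N^*$ reaches it in probability.
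\end{remark}

\section{Conclusion and perspectives}

Under a local condition on $b$ at the starting point, we have obtained:
\begin{enumerate}
\item The risk bound $\fc/N$ in place of $\fc N^{-1}(1+|\mathcal R_N|/N)$, for every invertible correlation matrix, every horizon and every $\theta_0$, without truncation. It holds for the weighted fixed point estimator when $H>1/2$ and $b$ is monotone, and for the maximum likelihood estimator when $H\in(0,1)$ (Theorems \ref{thm_fp} and \ref{thm_mle}).
\item Non-asymptotic and asymptotically exact confidence intervals for strongly dependent copies (Propositions \ref{prop_ci} and \ref{prop_clt}).
\item A matching lower bound, and the exact condition on $b$ for the parametric rate to hold in probability uniformly in $R$ (Proposition \ref{prop_low}).
\end{enumerate}
Some questions are left open. Our results rely on the covariance structure \eqref{cov} and on continuous observations. With discrete data, $R^{-1}$ amplifies the discretization error, and we expect the admissible mesh to depend on $\mu(R)$. We have not determined the weakest condition between (A0) and (A1) which gives (P1), nor the weakest condition on $R$ in Proposition \ref{prop_clt}. Finally, for a drift $\sum_j\theta_jb_j$, one would need an analogue of Proposition \ref{prop_den} for the smallest eigenvalue of a weighted Gram matrix.

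\end{document}
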